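# The exact minimax risk in semi-Markov regression when the number of Fourier coefficients is proportional to the number of impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed over $n$ periods in Lévy noise with semi-Markov impulses, and only the first $m\sim cn$ empirical Fourier coefficients are retained. For a fixed noise distribution we find the exact asymptotic minimax risk over Sobolev balls, for every $c$ outside an at most countable set. It is given by Pinsker's formula with a new noise level $\sigma(c)$: the power left at frequency zero after the best nonlinear prediction of the noise from the other retained frequencies. This level lies strictly between the Brownian variance and the variance proxy. It depends on the law of the intervals between impulses only through their mean. The lower bound rests on a decay of correlations in the posterior distribution of the impulses.

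*MSC:* primary 62G08; secondary 62G20, 60K05

*Keywords:* Pinsker constant; Semi-Markov noise; Band-limited observations; Fisher information; Asymptotic efficiency.

## 1 Introduction

Suppose that an unknown $1$-periodic function $S$ is observed over $n$ periods through
$$
dy_t=S(t)\,dt+d\xi_t,\quad 0\le t\le n,\qquad \xi_t=\varrho_1L_t+\varrho_2z_t, \tag{1.1}
$$
where $L$ is a Lévy process and $z$ is a train of impulses at renewal epochs. Let $\theta_j$ be the coefficients of $S$ in the trigonometric basis $(\mathrm{Tr}_j)_{j\ge1}$ of $L_2[0,1]$, in which $\mathrm{Tr}_j$ has frequency $[j/2]$. We assume that $S$ belongs to the Sobolev ball
$$
W^k_{\mathbf r}=\Big\{S\in C^k_{per}[0,1]:\ \sum_j a_j\theta_j^2\le\mathbf r\Big\},\qquad a_j=\sum_{i=0}^k(2\pi[j/2])^{2i},\quad k\ge1 .
$$
For Gaussian white noise of variance $s$, Pinsker [15] showed that the minimax quadratic risk is equivalent to
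$$
\mathbf r_k^*\Big(\frac sn\Big)^{2k/(2k+1)},\qquad 
\mathbf r^*_k=((2k+1)\mathbf r)^{1/(2k+1)}\Big(\frac{k}{\pi(k+1)}\Big)^{2k/(2k+1)}. \tag{1.2}
$$

The model (1.1) was introduced by Barbu, Beltaief and Pergamenshchikov [2]. Following [11], they maximize the risk over a family of noise distributions $Q$. They obtain (1.2) with $s$ equal to the largest variance proxy $\sigma_Q$ in the family. Their lower bound comes from the Gaussian member of the family, so it leaves open what is possible when the impulses are really present.

If the whole path is available, one can subtract its jumps and reach (1.2) with $s$ equal to the Brownian variance $b$. However, the efficient procedure of [2] uses only the coefficients
$$
\widehat\theta_{j,n}=\frac1n\int_0^n\mathrm{Tr}_j(t)\,dy_t
$$
with $j\le n$, that is, a bounded number of coefficients per impulse. We ask for the best accuracy that such data allow. Thus we study
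$$
\mathcal R_n(m)=\inf_{\widehat S}\ \sup_{S\in W^k_{\mathbf r}}\mathbf E_{Q,S}\|\widehat S-S\|^2,\qquad m=m_n\sim cn, \tag{1.3}
$$
where $Q$ is fixed and $\widehat S$ ranges over the measurable functions of $\widehat\theta_{1,n},\dots,\widehat\theta_{m,n}$.

For regression with independent errors, the variance in (1.2) is replaced by the inverse Fisher information (Golubev [10], Efromovich [9]). The advantage of nonlinear processing in impulse noise is classical [12], and so is the use of signal-free frequencies to cancel impulses [17]. Super-resolution theory [5] recovers well-separated spikes from low frequencies. Recently Basu [3] discussed the possible gain over the matched filter in non-Gaussian noise, including an Edgeworth expansion of that gain. None of these results determines (1.3). Here a positive fraction of the impulses are closer to one another than the resolution, and the data do not split into independent observations. Moreover, the signal occupies a vanishing part of the band, so the Fisher information has to be controlled at a single point of the spectrum.

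We prove that (1.3) obeys (1.2) with a level $\sigma(c)$ defined by a variational formula, at every continuity point of the monotone function $\sigma$. The main step shows that the score is almost a sum of local functions of the data. For this we apply the two-replica clusters of Swendsen and Wang [16] to the posterior distribution of the jumps; see also [7, 13].

Section 2 contains the conditions, Section 3 the level $\sigma(c)$ and the estimator, and Section 4 the results. In Section 5 we compare renewal and Poisson impulses. Sections 6 and 7 study the predictors and the Fisher information. The theorems are proved in Section 8, and an information inequality in the Appendix.

## 2 Main conditions

In (1.1), $n$ is an integer and $L$ is a centered Lévy process with $\mathbf EL_1^2=1$. Further,
$$
z_t=\sum_{i=1}^{N_t}Y_i,\qquad N_t=\#\{i\ge1:T_i\le t\},\qquad T_i=\tau_1+\dots+\tau_i .
$$
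The $Y_i$ are i.i.d. with mean $0$ and variance $1$. The $\tau_i$ are positive and i.i.d. with finite mean $\check\tau$. The three objects $L$, $(Y_i)$, $(\tau_i)$ are independent.

Let $b$ and $\nu_0$ be the Gaussian variance and the Lévy measure of $\varrho_1L$. Put
$$
\nu(A)=\nu_0(A)+\check\tau^{-1}\mathbf P(\varrho_2Y_1\in A\setminus\{0\}),\qquad
\psi(u)=-\frac{bu^2}2+\int(e^{iuy}-1-iuy)\,\nu(dy).
$$
Thus $\psi$ is the exponent that $\xi$ would have if the $\tau_i$ were exponential. The variance proxy is
$$
\sigma_Q=\varrho_1^2+\varrho_2^2/\check\tau=b+\int y^2\,\nu(dy).
$$
We write $\kappa_2=\sigma_Q$ and $\kappa_l=\int y^l\,\nu(dy)$ for $l\ge3$.

$\mathbf C_1)$ *We have $b>0$ and $0<\kappa_4<\infty$.*

$\mathbf C_2)$ *The variable $\tau_1$ has an almost everywhere continuous density $g$. The renewal density $\rho=\sum_{l\ge1}g^{*l}$ has the form $\rho=1/\check\tau+\Upsilon$, where*
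$$
\Upsilon_*=\sum_{l\ge0}\ \sup_{l\le x\le l+1}|\Upsilon(x)|<\infty .
$$

**Remark 2.1.** Conditions $\mathbf H_1)$–$\mathbf H_4)$ of [2] imply $\mathbf C_2)$. Under $\mathbf H_1)$ the density has at most countably many discontinuities. By Proposition 5.2 of [2], $\Upsilon$ is bounded and decays faster than any power.

Conditions $\mathbf C_1)$–$\mathbf C_2)$ are assumed throughout. Constants $C$ do not depend on $n$.

## 3 Prediction of the noise

Let $X$ be the Lévy white noise on $\mathbb R$ with $\mathbf Ee^{iX(f)}=\exp\int\psi(f(x))\,dx$. For real $f\in L_1\cap L_2$ consider the centered stationary process
$$
e_f(x)=\exp\Big(iX(f(\cdot-x))-\int\psi(f)\Big)-1. \tag{3.1}
$$
A *field* is a finite complex combination $G=\alpha_0X+\sum_a\alpha_ae_{f_a}$. Writing $G(h)$ for the integral of $h$ against $G$, set
$$
\langle\!\langle G,G'\rangle\!\rangle=\lim_{T\to\infty}\frac1T\,\mathbf E\,G(\mathbf 1_{[0,T]})\overline{G'(\mathbf 1_{[0,T]})},\qquad \|G\|_*^2=\langle\!\langle G,G\rangle\!\rangle .
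$$
This form is explicit (see Section 6):
$$
\|X\|_*^2=\sigma_Q,\qquad \langle\!\langle e_f,X\rangle\!\rangle=-i\int\psi'(f),\qquad \langle\!\langle e_f,e_h\rangle\!\rangle=\int\big(e^{\Gamma_{fh}(x)}-1\big)dx, \tag{3.2}
$$
where
$$
\Gamma_{fh}(x)=\int\big(\psi(f(t)-h(t-x))-\psi(f(t))-\psi(-h(t-x))\big)\,dt .
$$

Put $\widehat f(\omega)=\int e^{-2\pi i\omega x}f(x)\,dx$. Let $\mathcal B_c$ be the set of real Schwartz functions for which $\widehat f$ has compact support in $(-c/2,c/2)$. Let $\mathcal B^0_c$ consist of those for which $\widehat f$ also vanishes near $0$. The span $\mathcal P_c$ of $\{e_f:f\in\mathcal B_c^0\}$ is the space of *predictors*, and we define
$$
\sigma(c)=\inf_{F\in\mathcal P_c}\|X-F\|_*^2 . \tag{3.3}
$$
Since $\overline{e_f}=e_{-f}$, it suffices to use real predictors $F=\mathrm{Re}\sum_a\alpha_ae_{f_a}$. The function $\sigma$ is nonincreasing. A dilation of the functions $f_a$ in (3.2) shows that, for $\vartheta>0$,
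$$
\text{the level (3.3) for the exponent }\vartheta\psi\text{ equals }\vartheta\,\sigma(c/\vartheta). \tag{3.4}
$$

To apply a predictor to the data, we fold the observations onto the circle $\mathbb T_n=\mathbb R/n\mathbb Z$. For a function $h$ on $\mathbb T_n$ put
$$
\bar\xi_n(h)=\int_0^nh(nt)\,d\xi_t,\qquad 
\bar y_n(h)=\int_0^nh(nt)\,dy_t=\int_0^nh(x)S(x/n)\,dx+\bar\xi_n(h).
$$
For exponential $\tau_i$, the noise $\bar\xi_n$ is the Lévy white noise on $\mathbb T_n$ with exponent $\psi$. We denote that noise by $X_n$. The functions $\phi_j(x)=n^{-1/2}\mathrm{Tr}_j(x/n)$ are orthonormal on $\mathbb T_n$, and $\widehat\theta_{j,n}=n^{-1/2}\bar y_n(\phi_j)$.

For a Schwartz function $f$ let $f^{(n)}=\sum_{l\in\mathbb Z}f(\cdot+ln)$. If $\Xi$ is one of $\bar y_n,\bar\xi_n,X_n$, define $e_f[\Xi]$ by (3.1), with $X$, $f$, $\mathbb R$ replaced by $\Xi$, $f^{(n)}$, $\mathbb T_n$. Extend this notation to fields by linearity.

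Fix a real $F\in\mathcal P_c$ and put $s=\|X-F\|_*^2$. Our estimator is
$$
S^*_F=\sum_j\lambda_j\theta_j^*\,\mathrm{Tr}_j,\qquad 
\theta_j^*=\widehat\theta_{j,n}-\frac1{\sqrt n}\int_0^nF[\bar y_n](x)\,\phi_j(x)\,dx, \tag{3.5}
$$
with the Pinsker weights
$$
\lambda_j=\Big(1-\big(2[j/2]/D\big)^k\Big)_+,\qquad 
D=\Big(\frac{(k+1)(2k+1)}{\pi^{2k}k}\,\frac{\mathbf rn}{s}\Big)^{1/(2k+1)}. \tag{3.6}
$$
The Fourier coefficients of $f^{(n)}$ are $\widehat f(l/n)/n$. Hence, if $m_n/n\to c$, then for large $n$ the estimator uses only $\widehat\theta_{1,n},\dots,\widehat\theta_{m_n,n}$.

## 4 Main results

Let $m_n/n\to c\in(0,\infty)$. We begin with the upper and lower bounds.

**Theorem 4.1.** *For every real $F\in\mathcal P_c$, with $s=\|X-F\|_*^2$,*
$$
\limsup_{n\to\infty}n^{2k/(2k+1)}\sup_{S\in W^k_{\mathbf r}}\mathbf E_{Q,S}\|S_F^*-S\|^2\le\mathbf r_k^*\,s^{2k/(2k+1)} .
$$

**Theorem 4.2.** *With $\sigma(c+)=\lim_{c'\downarrow c}\sigma(c')$,*
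$$
\liminf_{n\to\infty}n^{2k/(2k+1)}\,\mathcal R_n(m_n)\ge\mathbf r_k^*\,\sigma(c+)^{2k/(2k+1)} .
$$

A monotone function has at most countably many jumps, so we obtain the exact risk.

**Corollary 4.3.** *For every $c$ outside an at most countable set, which depends only on $b$ and $\nu$, and for all $k$ and $\mathbf r$,*
$$
\lim_{n\to\infty}n^{2k/(2k+1)}\,\mathcal R_n(m_n)=\mathbf r_k^*\,\sigma(c)^{2k/(2k+1)} .
$$

The next theorem describes the new level.

**Theorem 4.4.** *(i) For every $c>0$ we have $b<\sigma(c)<\sigma_Q$. Moreover, $\sigma(0+)=\sigma_Q$ and $\sigma(\infty)=b$.*

*(ii) Suppose that $\int y^2e^{\beta y^2}\nu(dy)<\infty$ for some $\beta>0$. Then, as $c\to0$,*
$$
\sigma_Q-\sigma(c)\sim\frac{\kappa_3^2}{2\sigma_Q^2}\,c\quad\text{if }\kappa_3\ne0,\qquad\quad 
\sigma_Q-\sigma(c)\sim\frac{\kappa_4^2}{8\sigma_Q^3}\,c^2\quad\text{if }\kappa_3=0 .
$$

**Remark 4.1.** The procedure of [2] corresponds to $c=1$. It uses the coefficients with $\sqrt n<j\le n$ only to estimate $\sigma_Q$. Our theorems show that the same data always allow a level strictly below $\sigma_Q$, and never allow the level $b$. This conclusion does not need continuity of $\sigma$ at $1$.

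**Remark 4.2.** The level $\sigma(c)$ and the estimator depend on the law of $\tau_1$ only through $\check\tau$. Some condition on that law is nevertheless necessary. If $\tau_i\equiv1$ and $L$ is Brownian, all impulses fold onto one point. Averaging the cosine coefficients with $m_n/2<j\le m_n$ recovers their sum with negligible error, so the level is $b$ for every $c$.

**Remark 4.3.** We do not know whether $\sigma$ can have jumps. At a jump we prove only the two bounds above. The choice of $F$ uses $b$ and $\nu$, and the weights use $k$ and $\mathbf r$. Adaptation is not treated here.

## 5 Renewal epochs on the circle

The first comparison with Poisson impulses serves the upper bound.

**Lemma 5.1.** *Let $h_0,h_1,h_2$ be bounded real functions on $\mathbb T_n$ with $L_2$ norms at most $A$. The expectations of*
$$
e^{i\Xi(h_0)},\qquad \Xi(h_1)e^{i\Xi(h_0)},\qquad \Xi(h_1)\Xi(h_2)
$$
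*for $\Xi=\bar\xi_n$ and for $\Xi=X_n$ differ by at most $C(A)/n$.*

**Proof.** Put $h=h_0+s_1h_1+s_2h_2$ with $|s_1|,|s_2|\le1$. We compare $\mathbf Ee^{i\Xi(h)}$ and its derivatives $\partial_{s_1}$, $\partial_{s_2}$, $\partial_{s_1}\partial_{s_2}$. The factor due to $L$ is common to both noises, and these derivatives of it are bounded.

Let $u(t)=\mathbf Ee^{i\varrho_2Y_1h(nt)}-1$ and $t_0=0$. The other factor is
$$
\mathbf E\prod_{i\le N_n}(1+u(T_i))=1+\sum_{l\ge1}\int_{0<t_1<\dots<t_l\le n}\ \prod_{i=1}^lu(t_i)\,\rho(t_i-t_{i-1})\,dt .
$$
In the Poisson case $\rho$ is replaced by $1/\check\tau$.

Since $\mathbf EY_1=0$, the function $u$ and its three derivatives are bounded by $w(t)=C(h_0^2+h_1^2+h_2^2)(nt)$. This function is $1$-periodic and $\int_0^1w\le A'/n$, where $A'=3CA^2$. Therefore
$$
\sup_x\int_x^\infty w(t)|\Upsilon(t-x)|\,dt\le\Upsilon_*A'/n .
$$
With $\rho_*=1/\check\tau+\Upsilon_*$ we also have
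$$
\Big|\prod_{i=1}^l\rho(t_i-t_{i-1})-\check\tau^{-l}\Big|\le\rho_*^{\,l-1}\sum_{i=1}^l|\Upsilon(t_i-t_{i-1})| .
$$
In the $i$th summand integrate first over $t_i$. The $l$th terms of the two series, and their derivatives, then differ by at most
$$
l^3\,\frac{\Upsilon_*A'}n\,\frac{(\rho_*A')^{l-1}}{(l-1)!}.
$$
Summation over $l$ gives the result. $\square$

For the lower bound we extract almost all of a Poisson noise from the renewal noise. The tool is a splitting in the manner of Nummelin [14].

**Proposition 5.2.** *Let $0<\vartheta<1$. There exist a Lévy white noise $X_n^\vartheta$ on $\mathbb T_n$ with exponent $\vartheta\psi$, a discrete vector $\mathbf N$ of entropy $O(\ln n)$, and a noise $\Xi_n$ with the following properties.*

1. *$\Xi_n$ is a function of $\mathbf N$ and of variables independent of $(X_n^\vartheta,\mathbf N)$.*
2. *The total variation distance between the laws of $X_n^\vartheta+\Xi_n$ and $\bar\xi_n$ tends to zero.*

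**Proof.** Extend $g$ by zero to the negative half-line. For an integer $q$ set
$$
\underline g(t)=\inf_{|x-t|<2/q}g(x),\qquad g_q(l)=\inf_{|x-l/q|<1/q}g(x).
$$
By $\mathbf C_2)$ we can fix $q$ so large that $p=\int\underline g$ satisfies $p^2>\vartheta$.

Let $l_i=\lceil qT_i\rceil$, with $l_0=0$, be the index of the cell of length $1/q$ that contains $T_i$. Then $\underline g(\tau_i)\le g_q(l_i-l_{i-1})\le g(\tau_i)$. Take independent uniform variables $\omega_i$ on $[0,1]$. Call step $i$ *good* if $\omega_ig(\tau_i)\le g_q(l_i-l_{i-1})$. Call an epoch $T_i\le n$ *free* if steps $i$ and $i+1$ are good.

Let $\mathcal G$ record, up to step $N_n+1$, the cell indices, which steps are good, and the epochs that are not free. In the joint density of the epochs and labels, a good step contributes the factor $g_q(l_i-l_{i-1})$, which depends only on the cells. Hence, given $\mathcal G$, the free epochs are independent and uniform in their cells.

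Folding maps the cells onto $q$ equal arcs of $\mathbb T_n$. Let $K_a$ be the number of free epochs in arc $a$. The indicators $\epsilon_i=\mathbf 1\{\omega_ig(\tau_i)\le\underline g(\tau_i)\}$ are i.i.d. with mean $p$, and $\epsilon_i\epsilon_{i+1}=1$ implies that an epoch $T_i\le n$ is free.

For an integer $l\ne0$ we have $|\mathbf Ee^{2\pi il\tau_1}|<1$. So the mixed second moments of the variables $\epsilon_j\epsilon_{j+1}e^{2\pi ilT_j}$ decay geometrically with the lag, and their averages tend to zero in $L_2$. For $l=0$ the averages tend to $p^2$. Weyl's criterion and $N_n/n\to1/\check\tau$ now give
$$
K_a\ge(p^2-o_{\mathbf P}(1))\,\frac n{q\check\tau},\qquad 1\le a\le q. \tag{5.1}
$$

Let $\psi_0$ be the exponent of $\varrho_1L$. Construct $X_n^\vartheta$, independently of $\mathcal G$, as the sum of a noise with exponent $\vartheta\psi_0$ and of Poisson impulses with intensity $\vartheta/\check\tau$ and marks distributed as $\varrho_2Y_1$. Let $\mathbf N_a$ be the number of these impulses in arc $a$. The vector $\mathbf N$ has entropy $O(\ln n)$. By (5.1), the event $\{\mathbf N_a\le K_a\text{ for all }a\}$ has probability tending to one.

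On this event let $\Xi_n$ be the sum of an independent noise with exponent $(1-\vartheta)\psi_0$ and of independently marked impulses. These impulses are placed at the folded non-free epochs $T_i\le n$, and at $K_a-\mathbf N_a$ new uniform points in each arc $a$. Off the event put $\Xi_n=0$. On the event, the conditional law of $X_n^\vartheta+\Xi_n$ given $(\mathbf N,\mathcal G)$ is that of $\bar\xi_n$ given $\mathcal G$. $\square$

## 6 Calculus for predictors

In the Hilbert space $\mathbb C\oplus L_2(\nu)$ put
$$
\mathbf v(u)=(i\sqrt b\,u,\ e^{iuy}-1),\qquad \mathbf e=(\sqrt b,\ y),\qquad \mathbf m_f=\int\mathbf v(f(t))\,dt .
$$
Then $|\mathbf e|^2=\sigma_Q$ and $|\mathbf v(u)-\mathbf v(u')|\le\sqrt{\sigma_Q}\,|u-u'|$. Also $\langle\mathbf v(u),\mathbf e\rangle=-i\psi'(u)$ and
$$
\Gamma_{fh}(x)=\int\langle\mathbf v(f(t)),\mathbf v(h(t-x))\rangle\,dt .
$$
In particular, $\Gamma_{fh}$ is bounded and integrable. The characteristic functional of $X$ gives
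$$
\mathbf E\,e_f(0)\overline{e_h(x)}=e^{\Gamma_{fh}(x)}-1,\qquad 
\mathbf E\,e_f(0)X(h)=\int\langle\mathbf v(f),\mathbf e\rangle\,h, \tag{6.1}
$$
and (3.2) follows. Since $\int\Gamma_{fh}=\langle\mathbf m_f,\mathbf m_h\rangle$, a field $G=\alpha_0X+\sum\alpha_ae_{f_a}$ satisfies
$$
\|G\|_*^2=\Big|\alpha_0\mathbf e+\sum_a\alpha_a\mathbf m_{f_a}\Big|^2+\sum_{a,a'}\alpha_a\overline{\alpha_{a'}}\int\big(e^{\Gamma_{f_af_{a'}}}-1-\Gamma_{f_af_{a'}}\big). \tag{6.2}
$$
We write $\dot G=\alpha_0+i\sum_a\alpha_a\widehat f_a(0)$. This is the derivative of the mean of $G$ under a constant shift of $X$.

**Lemma 6.1.** *If all $f_a$ belong to $\mathcal B_c$, then $\|G\|_*^2\ge\sigma(c)|\dot G|^2$.*

**Proof.** It suffices to show that, for $f\in\mathcal B_c$, the field $e_f-i\widehat f(0)X$ is a limit of predictors. The same is then true of $G-\dot GX$, and (3.3) applies.

Fix a real even Schwartz function $\varphi$ with $\widehat\varphi=1$ near $0$. Put $u=f*(\delta\varphi(\delta\,\cdot))$ and $h=f-u\in\mathcal B_c^0$. Then
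$$
\int u=\widehat f(0),\qquad \|u\|_1\le C,\qquad \|u\|_\infty\le C\delta .
$$
Apply (6.2) to $e_f-e_h-i\widehat f(0)X$ and let $\delta\to0$.

The functions $\Gamma_{fh},\Gamma_{hf},\Gamma_{hh}$ are uniformly bounded. By Young's inequality they converge to $\Gamma_{ff}$ in $L_2$. On bounded sets, the increment of $e^z-1-z$ between $z$ and $z'$ is at most $C(|z|+|z'|)|z-z'|$. Hence the double sum in (6.2) tends to zero.

The vector $\mathbf m_f-\mathbf m_h-i\widehat f(0)\mathbf e$ has first component zero. Its second component satisfies
$$
\Big|\int\big(e^{iyf}-e^{iy(f-u)}-iyu\big)\Big|\le y^2\int|u|(|f|+|u|)\le C\delta y^2,
$$
and tends to zero in $L_2(\nu)$ because $\kappa_4<\infty$. $\square$

**Lemma 6.2.** *Let $G$ be a real field built from Schwartz functions, and let $D_n=o(n)$. Then $\mathbf E\,(G[X_n](\phi_j))^2\to\|G\|_*^2$ uniformly in $j\le D_n$.*

**Proof.** The field $G[X_n]$ is centered and stationary, so the expectation equals
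$$
\alpha_0^2\sigma_Q+\int_{-n/2}^{n/2}C_n(x)\cos(2\pi[j/2]x/n)\,dx,
$$
where $C_n$ is computed from (6.1) on $\mathbb T_n$. For a Schwartz function, $|f^{(n)}(x)|\le C(1+|x|)^{-2}$ on $[-n/2,n/2]$ and $f^{(n)}\to f$ pointwise. Hence $C_n$ obeys the same type of bound and converges to its counterpart on the line. Dominated convergence completes the proof. $\square$

## 7 Properties of the Fisher information

In this section the noise is $X_n=\sqrt b\,W+Z$, where $W$ is Gaussian white noise and $Z$ is the centered jump part. We use the same letters on the line. Let $m_n/n\to c<c'$. Denote by $I_{j,n}$ the Fisher information of the vector $(X_n(\phi_i))_{i\le m_n}$ for a shift of its $j$th coordinate.

Fix an even $K\in\mathcal B_{c'}$ with $0\le\widehat K\le1$ and $\widehat K=1$ in a neighbourhood of $[-c/2,c/2]$. Consider the auxiliary observation
$$
V(dx)=(K^{(n)}*Z)(x)\,dx+\sqrt b\,W(dx),\qquad x\in\mathbb T_n .
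$$
For large $n$ we have $V(\phi_i)=X_n(\phi_i)$ for all $i\le m_n$. The score of this vector is the conditional expectation of $b^{-1/2}W(\phi_j)$ given the vector. Therefore
$$
I_{j,n}\le\mathbf E\ell_j^2,\qquad 
\ell_j=b^{-1/2}\mathbf E(W(\phi_j)\mid V)=b^{-1}\big(V(\phi_j)-\mathbf E(Z(\phi_j)\mid V)\big). \tag{7.1}
$$

We will repeatedly use the following fact. If the drift of such an observation is changed by $\int\Delta(x,t)Z(dt)$, then the joint law of $Z$ and the observation changes in total variation by at most
$$
\Big(\frac{\sigma_Q}b\iint\Delta^2\Big)^{1/2}. \tag{7.2}
$$
Indeed, given $Z$ the two laws are Gaussian shifts of each other.

We first study a finite model on the line. Let $R\ge2$ be a power of $2$. Let $Z_i$ be the restriction of $Z$ to the cell $(i,i+1]$, for $-2R\le i<2R$, and put
$$
V^R(dx)=\sum_i(K*Z_i)(x)\,dx+\sqrt b\,W(dx),\qquad |x|\le R .
$$
Set $\zeta=Z((0,1])$, and let $Z^{out}$ collect the cells outside $(-R/2,R/2]$. The constants below do not depend on $R$.

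**Lemma 7.1.** *We have $\mathbf E\big(\mathbf E(\zeta\mid V^R,Z^{out})-\mathbf E(\zeta\mid V^R)\big)^2\le CR^{-2}$.*

**Proof.** Let $Z'$ be a conditionally independent copy of $Z$ given $V^R$. Its unconditional law is that of $Z$. Put $\Theta=\mathbf E(\zeta\mid V^R,Z^{out})$, and let $\zeta',\Theta'$ be the same functions of $(V^R,Z')$. The quantity to be bounded equals
$$
\tfrac12\,\mathbf E(\zeta-\zeta')(\Theta-\Theta'). \tag{7.3}
$$

*Step 1: a symmetry.* Work in $L_2[-R,R]$ and put
$$
a=\sum_iK*(Z_i+Z_i'),\qquad d_i=K*(Z_i-Z_i'),\qquad J_{ij}=-\frac{(d_i,d_j)}{2b}.
$$
Given $V^R$, the density of $(Z,Z')$ with respect to the product of the prior laws is proportional to
$$
\exp\Big(\frac{V^R(a)}b-\frac{\|a\|^2+\sum_i\|d_i\|^2}{4b}\Big)\prod_{i<j}e^{J_{ij}} .
$$
Exchanging $Z_i$ and $Z_i'$ changes the sign of $d_i$. It preserves the first factor and the product of the priors.

Given $(V^R,Z,Z')$, declare the bonds $\{i,j\}$ open independently, with probabilities $1-e^{-2\max(J_{ij},0)}$. In the joint density, a closed bond contributes $e^{-|J_{ij}|}$ and an open bond contributes $e^{J_{ij}}-e^{-|J_{ij}|}$. Exchanging the two copies on the whole open cluster of cell $0$ preserves every such factor, and hence the joint law.

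Let $A$ be the event that this cluster contains an outer cell. Off $A$, the exchange reverses the sign of $\zeta-\zeta'$ and does not change $\Theta-\Theta'$. So the complement of $A$ contributes zero to (7.3). Since $\mathbf E\Theta^4\le\mathbf E\zeta^4<\infty$, Hölder's inequality bounds (7.3) by $C\,\mathbf P(A)^{1/2}$.

*Step 2: the bound $\mathbf P(A)\le CR^{-4}$.* The variables
$$
M_i=\int(1+|x-i|)^{22}(K*Z_i)^2(x)\,dx
$$
are i.i.d. with finite mean. So are their counterparts $M_i'$. We do not need independence between the two sequences. As $(1+|x-i|)(1+|x-j|)\ge1+|i-j|$,
$$
|J_{ij}|\le C(1+|i-j|)^{-11}(M_i+M_j+M_i'+M_j').
$$
Call a bond *short* if its length is at most $w=\lceil\sqrt R\,\rceil$. The probability that some longer bond is open is at most $CRw^{-10}\le CR^{-4}$.

Consider the points $x=2w,4w,\dots$ up to $R/2$. Their number $q$ is of order $\sqrt R$. Put
$$
E_x=\sum_{i<x\le j,\ j-i\le w}(1+j-i)^{-11}(M_i+M_j),
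$$
and define $E_x'$ in the same way. The $E_x$ are independent, with means bounded by a constant $C_0$. By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-q/32}$ at most $q/4$ of them exceed $8C_0$. The same holds for the $E_x'$.

On the intersection of these two events, at least $q/2$ points satisfy $E_x+E_x'\le16C_0$. At each such point, all short bonds with $i<x\le j$ are closed with conditional probability at least some constant $p_0>0$. Different points involve disjoint sets of bonds. Hence, except with probability $2e^{-q/32}+(1-p_0)^{q/2}$, one of the points is crossed by no open short bond.

The same argument applies to the left of $0$. If both points exist and no long bond is open, then $A$ does not occur. $\square$

We return to the circle. Let $V[x,R]$ be the restriction of $V$ to $[x-R,x+R]$, translated to $[-R,R]$.

**Lemma 7.2.** *There are measurable functions $U_R$, not depending on $n$, such that $|U_R|\le R$ and, for $n\ge8R$,*
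$$
\mathbf E\big(\mathbf E(\zeta\mid V)-U_R(V[0,R])\big)^2\le CR^{-2}.
$$

**Proof.** Write $\mu(O)=\mathbf E(\zeta-\mathbf E(\zeta\mid O))^2$ for an observation $O$. Truncating $\mathbf E(\zeta\mid O)$ at $\pm R$ increases its quadratic risk by at most $R^{-2}\mathbf E\zeta^4$. Changing the law of $(\zeta,O)$ by $\epsilon$ in total variation, with the law of $\zeta$ fixed, changes the risk of a rule bounded by $R$ by at most $CR^2\sqrt\epsilon$. When $\epsilon\le CR^{-8}$, both errors are $O(R^{-2})$.

Let $U_R(V^R)$ be the truncation of $\mathbf E(\zeta\mid V^R)$. By (7.2) and the rapid decay of $K$, the laws of $(\zeta,V[0,R])$ and $(\zeta,V^R)$ differ by at most $CR^{-8}$. With Lemma 7.1 this gives
$$
\mathbf E\big(\zeta-U_R(V[0,R])\big)^2\le\mu(V^R)+CR^{-2}\le\mu(V^R,Z^{out})+CR^{-2}.
$$

Now let $Z^{in}$ be the restriction of $Z$ to $(-R/2,R/2]$. In both models, reveal the rest of $Z$ and subtract its contribution. On the circle the remaining drift is $K^{(n)}*Z^{in}$. In the finite model, completed by pure noise outside $[-R,R]$, it is $\mathbf 1_{[-R,R]}\,K*Z^{in}$. By (7.2) these two experiments also differ by at most $CR^{-8}$. Revealing information can only decrease $\mu$, so
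$$
\mu(V^R,Z^{out})\le\mu(V)+CR^{-2}.
$$
The lemma follows from the Pythagorean identity. $\square$

**Lemma 7.3.** *Let $\Phi$ be measurable with $|\Phi|\le2R$. If $n\ge8R$, $T\ge8R$ and $\|\phi\|_2=1$, then*
$$
\mathrm{Var}\int_0^n\Phi(V[x,R])\,\phi(x)\,dx\le2T\,\mathbf E\Phi^2(V[0,R])+C/T .
$$

**Proof.** The variance is at most the integral of the absolute value of the covariance function. The range $|x|\le T$ gives the first term.

Let $T<|x|\le n/2$. In each of the windows around $0$ and $x$, keep only the drift produced by $Z$ within distance $|x|/2$ of its centre. The two windows become independent. By (7.2), their joint law changes by at most $C|x|^{-4}$. The covariance is therefore at most $CR^2|x|^{-4}\le C|x|^{-2}$. $\square$

**Proposition 7.4.** *If $D_n=o(n)$, then $\limsup_n\max_{j\le D_n}I_{j,n}\le1/\sigma(c')$.*

**Proof.** All estimates below are uniform in $j\le D_n$.

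*Step 1: a local approximation of the score.* Put $u(x)=\mathbf E(Z((x,x+1])\mid V)$. Averaging $\phi_j$ over unit intervals changes it by $O(j/n)$ in $L_2$. Hence
$$
\mathbf E\Big(\mathbf E(Z(\phi_j)\mid V)-\int u\,\phi_j\Big)^2\to0 .
$$
Telescope $u-U_R$ along $R,2R,4R,\dots,R^*$, where $n/16<R^*\le n/8$. By Lemma 7.2, and Lemma 7.3 with $T=16R'$, the integral of $U_{2R'}-U_{R'}$ against $\phi_j$ has variance at most $C/R'$. The last difference $u-U_{R^*}$ gives variance at most $C/n$, since $\|\phi_j\|_1\le\sqrt n$. Adding the standard deviations, we obtain
$$
\mathrm{Var}\int\big(u(x)-U_R(V[x,R])\big)\phi_j(x)\,dx\le C/R .
$$

For fixed $R$, the law of $V[0,R]$ converges in total variation as $n\to\infty$, by (7.2). In $L_2$ of the limit law we can approximate $U_R$ by a finite sum
$$
P(V)=\mathrm{Re}\sum_a\alpha_ae^{iV(h_a)},\qquad h_a\in C_c^\infty(-R,R),\qquad |P|\le R .
$$
To do so, pass first to a continuous cylinder function, then to a periodic one, and then to a Fejér mean. Lemma 7.3 applies to $U_R-P$.

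Given $\epsilon>0$, choose $R$, then $T$, then $P$. For all large $n$ we get
$$
\mathbf E(\ell_j-G_j)^2\le\epsilon,\qquad 
G_j=\frac1b\Big(V(\phi_j)-\int\big(P(V[x,R])-\mathbf EP\big)\phi_j(x)\,dx\Big). \tag{7.4}
$$

*Step 2: the moments of $G_j$.* Let $\beta_a=\lim_n\mathbf Ee^{iV(h_a)}$ and consider the real field
$$
G=b^{-1}\Big(X-\mathrm{Re}\sum_a\alpha_a\beta_a\,e_{K*h_a}\Big).
$$
Note that $K*h_a\in\mathcal B_{c'}$. Gaussian integration by parts gives
$$
\mathbf E\ell_jG_j=b^{-1/2}\mathbf E\,W(\phi_j)G_j\ \longrightarrow\ b^{-1}\Big(1-\mathrm{Re}\sum_ai\alpha_a\beta_a\widehat h_a(0)\Big)=\dot G .
$$

Next, $V$ has the same law as $h\mapsto X_n(K^{(n)}*h)+W'(h)$, where $W'$ is an independent stationary Gaussian noise with spectrum $b(1-\widehat K^2)$. In this representation $W'(\phi_j)=0$, and
$$
\mathbf E\Big(\frac{e^{iV(h_a(\cdot-x))}}{\mathbf Ee^{iV(h_a)}}-1\ \Big|\ X_n\Big)=e_{K*h_a}[X_n](x).
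$$
So Jensen's inequality and Lemmas 6.2 and 6.1 yield
$$
\mathbf EG_j^2\ge\|G\|_*^2-o(1)\ge\sigma(c')\dot G^2-o(1).
$$
Together with (7.4), this gives
$$
\mathbf E\ell_j^2\le2\,\mathbf E\ell_jG_j-\mathbf EG_j^2+\epsilon\le2\dot G-\sigma(c')\dot G^2+\epsilon+o(1)\le\frac1{\sigma(c')}+\epsilon+o(1).
$$
It remains to use (7.1). $\square$

## 8 Proofs

### 8.1 Proof of Theorem 4.1

Write
$$
\theta_j^*=\theta_j+n^{-1/2}\eta_j+\delta_j,\qquad \eta_j=\bar\xi_n(\phi_j)-\int_0^n F[\bar\xi_n]\,\phi_j .
$$
The map $u\mapsto e^{iu}$ is Lipschitz, and each $\widehat f_a$ vanishes near zero. Hence, by Parseval's identity, uniformly over $S\in W^k_{\mathbf r}$,
$$
\sum_j\delta_j^2=\frac1n\int_0^n\big(F[\bar y_n]-F[\bar\xi_n]\big)^2\le C\sum_a\sum_j\big|\widehat f_a([j/2]/n)\big|^2\theta_j^2\le Cn^{-2k}.
$$

Take $\varphi$ as in Lemma 6.1. For $j\le D+1$ and large $n$ we have $\eta_j=\int\Phi\,\phi_j$, where
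$$
\Phi(x)=\bar\xi_n(\varphi^{(n)}(\cdot-x))-F[\bar\xi_n](x).
$$
Let $\Phi^0$ and $\eta_j^0$ be the same quantities for the noise $X_n$. By Lemma 5.1,
$$
|\mathbf E\Phi(x)|\le C/n,\qquad |\mathbf E\Phi(x)\Phi(x')-\mathbf E\Phi^0(x)\Phi^0(x')|\le C/n .
$$
Bessel's inequality for the systems $(\phi_j)$ and $(\phi_j\otimes\phi_j)$ gives
$$
\sum_{j\le D+1}(\mathbf E\eta_j)^2\le C/n,\qquad \sum_{j\le D+1}\big(\mathbf E\eta_j^2-\mathbf E(\eta_j^0)^2\big)^2\le C .
$$
By Lemma 6.2 it follows that $\sum_{j\le D+1}|\mathbf E\eta_j^2-s|=o(D)$.

The terms $\delta_j$ and $n^{-1/2}\mathbf E\eta_j$ change $S_F^*$ by $O(1/n)$ in norm, which is negligible. Without them the risk is
$$
\sum_j(1-\lambda_j)^2\theta_j^2+\frac1n\sum_j\lambda_j^2\,\mathrm{Var}\,\eta_j\le\frac{\mathbf r}{(\pi D)^{2k}}+\frac{sD}n\Big(\frac{2k^2}{(k+1)(2k+1)}+o(1)\Big).
$$
By (3.6), the right side is equivalent to
$$
\frac{k}{k+1}\,\frac{sD}n=\mathbf r_k^*\Big(\frac sn\Big)^{2k/(2k+1)}. \tag{8.1}
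$$
This proves the theorem. $\square$

### 8.2 Proof of Theorem 4.2

Fix $c'>c$, $\vartheta\in(0,1)$ and a small $\epsilon>0$. Put $s=\vartheta\sigma(c'/\vartheta)$, which is positive by Theorem 4.4(i), and define $D$ by (3.6). We use the usual prior of the van Trees approach to Pinsker's bound [4]:
$$
\theta_j=\sqrt{s_j}\,u_j,\qquad s_j=\frac sn\big((D/j)^k-1\big),\qquad \epsilon D\le j<D,
$$
with $\theta_j=0$ for the other $j$. The $u_j$ are i.i.d. with a smooth compactly supported density, second moment less than $1$, and Fisher information at most $1+\epsilon$. A smoothly truncated normal density will do.

By (3.6), $\sum a_js_j\le\mathbf r+o(1)$ and $\max_j a_js_j=O(1/D)$. So the prior probability of $W^k_{\mathbf r}$ tends to one.

Project an arbitrary estimator onto the smallest box that contains the support of the prior. On that support its loss does not increase, and becomes at most $C_\epsilon D/n$. Thus $\mathcal R_n(m_n)$ is at least the Bayes risk minus $o(D/n)$. For the same reason, replacing $\bar\xi_n$ by $X_n^\vartheta+\Xi_n$ from Proposition 5.2 changes the Bayes risk by $o(D/n)$.

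A statistician who knows $\mathbf N$ can simulate $\Xi_n$. It is therefore enough to bound the Bayes risk when one observes $\mathbf N$ and
$$
\sqrt n\,\theta_j+X_n^\vartheta(\phi_j),\qquad j\le m_n .
$$
Apply Proposition 7.4 to the exponent $\vartheta\psi$ and use (3.4). For large $n$, the Fisher information of this noise is at most $(1+\epsilon)/s$ in each direction $j<D$.

By Lemma A.1, all but $O(\ln n)$ of the coordinates $\epsilon D\le j<D$ have Bayes risk at least
$$
\frac{1-\epsilon}{1+\epsilon}\Big(\frac ns+\frac1{s_j}\Big)^{-1}=\frac{1-\epsilon}{1+\epsilon}\,\frac sn\big(1-(j/D)^k\big).
$$
Since $\ln n=o(D)$, summation gives
$$
\mathcal R_n(m_n)\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{sD}n\Big(\frac k{k+1}-\epsilon-o(1)\Big).
$$
Use (8.1), and then let $\epsilon\to0$, $\vartheta\uparrow1$ and $c'\downarrow c$. $\square$

### 8.3 Proof of Theorem 4.4

Let $F=\sum\alpha_ae_{f_a}\in\mathcal P_c$, and let $H$ be the double sum in (6.2). Equip the hyperplane $\Sigma_l=\{\omega_1+\dots+\omega_l=0\}$ with the measure $d\omega_1\cdots d\omega_{l-1}$. Expanding the exponential and using Plancherel's theorem, we get
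$$
H=\sum_{l\ge2}\frac{H_l}{l!},\qquad 
H_l=\int_{\Sigma_l}\Big|\sum_a\alpha_a\,\widehat{\mathbf v(f_a)}(\omega_1)\otimes\dots\otimes\widehat{\mathbf v(f_a)}(\omega_l)\Big|^2 .
$$
Put $\gamma_l=i^l\sum_a\alpha_a\widehat f_a(\omega_1)\cdots\widehat f_a(\omega_l)$. Keeping only the first component of each factor gives $H_l\ge b^l\int_{\Sigma_l}|\gamma_l|^2$. The support of $\gamma_l$ in $\Sigma_l$ has measure at most $c^{l-1}$. So, for any $t_l\ge0$, the Cauchy–Schwarz inequality yields
$$
\sum_{l\ge2}\frac{t_l}{l!}\int_{\Sigma_l}|\gamma_l|\le\sqrt H\,\Big(\sum_{l\ge2}\frac{t_l^2\,c^{l-1}}{l!\,b^l}\Big)^{1/2}. \tag{8.2}
$$

*Part (i).* Since $\int f_a=0$, we have $\sum\alpha_a\mathbf m_{f_a}=(0,M(y))$ with
$$
M(y)=\sum_{l\ge2}\frac{y^l}{l!}\int_{\Sigma_l}\gamma_l .
$$
By (8.2), $|M(y)|^2\le HE_c(y)$, where $E_c(y)=c^{-1}(e^{cy^2/b}-1-cy^2/b)$. Hence (6.2) gives
$$
\|X-F\|_*^2\ge b+H+\int\Big(|y|-\sqrt{HE_c(y)}\Big)_+^2\,\nu(dy).
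$$
Only values $H\in[0,\sigma_Q]$ matter in (3.3). On this interval the right side is continuous in $H$ and greater than $b$, so $\sigma(c)>b$. As $c\to0$ we have $E_c(y)\to0$, and therefore $\sigma(0+)=\sigma_Q$.

Choose $f\in\mathcal B_c^0$ with $\widehat f\ge0$ close to the indicator of the band, so that $\int f^3>0$. As $t\to0$,
$$
\mathrm{Im}\langle\!\langle e_{tf},X\rangle\!\rangle=\iint y\big(\sin(tyf(x))-tyf(x)\big)\,\nu(dy)\,dx\sim-\frac{\kappa_4t^3}6\int f^3 .
$$
Thus $X$ is not orthogonal to $\mathcal P_c$, and $\sigma(c)<\sigma_Q$.

By Lemma 6.1, $\sigma(\infty)(\int f)^2\le\|e_f\|_*^2$ for all $f\in\bigcup_c\mathcal B_c$. Both sides are continuous on $L_1\cap L_2$, so the inequality extends to $f=t\mathbf 1_{[0,\delta]}$. For this function $\Gamma_{ff}(x)=|\mathbf v(t)|^2(\delta-|x|)_+$. Letting $\delta\to0$ gives $\sigma(\infty)\le|\mathbf v(t)|^2/t^2$, which tends to $b$ as $t\to\infty$.

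*Part (ii).* Let $d=2$ if $\kappa_3\ne0$, and $d=3$ otherwise. The set $\Omega=\Sigma_d\cap[-c/2,c/2]^d$ has measure $w_dc^{d-1}$, where $w_2=1$ and $w_3=3/4$. We must show that
$$
\sigma_Q-\sigma(c)=\sup_{F\in\mathcal P_c}\frac{|\langle\!\langle F,X\rangle\!\rangle|^2}{\|F\|_*^2}\sim\frac{\kappa_{d+1}^2\,w_d}{d!\,\sigma_Q^d}\,c^{d-1}. \tag{8.3}
$$

The assumption gives $|\kappa_{l+1}|\le C^l\sqrt{l!}$. Put
$$
\chi(u)=\langle\mathbf v(u),\mathbf e\rangle=\sum_{l\ge1}\kappa_{l+1}\frac{(iu)^l}{l!}.
$$
By (3.2) and (8.2), for small $c$ and uniformly in $F$,
$$
\langle\!\langle F,X\rangle\!\rangle=\frac{\kappa_{d+1}}{d!}\int_{\Sigma_d}\gamma_d+O(c^{d/2})\sqrt H .
$$
Now consider
$$
B=\int_\Omega\sum_a\alpha_a\prod_{i=1}^d\widehat{\chi(f_a)}(\omega_i).
$$
Pairing the tensor in $H_d$ with $\mathbf e^{\otimes d}$ shows that $|B|^2\le\sigma_Q^d\,w_dc^{d-1}\,d!\,H$.

Expand each factor $\chi$ in $B$. A term of degrees $l_1,\dots,l_d$ is $\prod_i(\kappa_{l_i+1}/l_i!)$ times an integral of $\gamma_l$ over a subset of $\Sigma_l$, where $l=\sum l_i$. For a given $l$, the absolute values of these coefficients add up to at most $C^l/\sqrt{l!}$. So (8.2) gives
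$$
B=\sigma_Q^d\int_{\Sigma_d}\gamma_d+O(c^{d/2})\sqrt H .
$$
Eliminating $\int\gamma_d$ and using $H\le\|F\|_*^2$, we obtain the upper bound in (8.3).

For the lower bound fix $h\in\mathcal B_1^0$, put $f=c\,h(c\,\cdot)$, and take
$$
F_t=t^{-d}\sum_{l=0}^d(-1)^{d-l}\binom dl\,e_{ltf}.
$$
As $t\to0$, $\langle\!\langle F_t,X\rangle\!\rangle$ tends to $i^d\kappa_{d+1}c^{d-1}\int h^d$. At the same time $\|F_t\|_*^2$ tends to the derivative $\partial_u^d\partial_{u'}^d$ at zero of $\int(e^{\Gamma_{uf,u'f}}-1)$. Here
$$
\Gamma_{uf,u'f}(x/c)=\sum_{l,l'\ge1}\kappa_{l+l'}\frac{(iu)^l(-iu')^{l'}}{l!\,l'!}\,c^{l+l'-1}\int h^l(t)\,h^{l'}(t-x)\,dt .
$$
The $p$th power of $\Gamma$ contributes to this derivative only if $p\le d$, and its contribution is $O(c^{2d-p-1})$. Therefore
$$
\lim_{t\to0}\|F_t\|_*^2=d!\,\sigma_Q^d\,c^{d-1}\int_{\Sigma_d}\prod_{i=1}^d|\widehat h(\omega_i)|^2+O(c^d).
$$
Let $c\to0$, and then let $\widehat h$ tend boundedly to the indicator of $(-1/2,1/2)$. Both the last integral and $\int h^d$ tend to $w_d$. This proves (8.3). $\square$

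## 9 Appendix

### A.1 The van Trees inequality with side information

The argument below is based on Efroimovich's entropic form of the van Trees inequality [8]; see also [1]. We use Stam's inequality [6]: a density on $\mathbb R^d$ with differential entropy $h$ and finite Fisher information matrix $J$ satisfies $e^{2h/d}\,\mathrm{tr}J\ge2\pi ed$. Rescaling the coordinates gives
$$
h\ge\frac12\sum_{j=1}^d\ln\frac{2\pi e}{J_{jj}} . \tag{A.1}
$$

**Lemma A.1.** *Let $\theta$ have independent coordinates with smooth compactly supported densities and finite Fisher informations $\mathcal I_j$. Let $O$ be obtained by adding $\sqrt n\,\theta$ to some coordinates of an independent noise vector. Suppose that the noise has a smooth positive density, with finite Fisher informations $I_j$ in these directions. Let $\mathbf N$ be any discrete variable with entropy $H$, and let $0<\epsilon<1$. Then, for any estimator $\widehat\theta$ based on $(O,\mathbf N)$,*
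$$
\mathbf E(\widehat\theta_j-\theta_j)^2\ge\frac{1-\epsilon}{nI_j+\mathcal I_j}
$$
*for all but at most $2H/\epsilon$ indices $j$.*

**Proof.** Let $A$ be the set of indices for which the inequality fails, and put $\mathcal C=(O,\theta_{A^c})$. The $j$th diagonal Fisher information of the conditional density of $\theta_A$ given $\mathcal C$ has mean $nI_j+\mathcal I_j$. By (A.1) and Jensen's inequality,
$$
h(\theta_A\mid\mathcal C)\ge\frac12\sum_{j\in A}\ln\frac{2\pi e}{nI_j+\mathcal I_j}.
$$
Conditioning on $\mathbf N$ lowers the entropy by at most $H$, and the normal law maximizes entropy for a given second moment. Hence
$$
h(\theta_A\mid\mathcal C)-H\le h(\theta_A\mid\mathcal C,\mathbf N)\le\frac12\sum_{j\in A}\ln\big(2\pi e\,\mathbf E(\widehat\theta_j-\theta_j)^2\big).
$$
The two inequalities give $|A|\ln(1-\epsilon)\ge-2H$, and so $|A|\le2H/\epsilon$. $\square$

## References

[1] E. Aras, K.-Y. Lee, A. Pananjady, T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *Proc. IEEE Int. Symp. Inform. Theory* (2019).

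[2] V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for semi-Markov nonparametric regression models. arXiv:1604.04516.

[3] K. Basu. Beyond the BLUE I: the advantage ceiling – how much can any estimator beat the matched filter in mm/submm survey data? arXiv:2609.10475.

[4] E. N. Belitser, B. Y. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.* 4 (1995).

[5] E. J. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67 (2014).

[6] A. Dembo, T. M. Cover, J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37 (1991).

[7] R. G. Edwards, A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38 (1988).

[8] S. Yu. Efroimovich. Information contained in a sequence of observations. *Problems Inform. Transmission* 15 (1979).

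[9] S. Efromovich. On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24 (1996).

[10] G. K. Golubev. LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* 36 (1991).

[11] V. Konev, S. Pergamenshchikov. Efficient robust nonparametric estimation in a semimartingale regression model. *Ann. Inst. H. Poincaré Probab. Statist.* 48 (2012).

[12] J. H. Miller, J. B. Thomas. Detectors for discrete-time signals in non-Gaussian noise. *IEEE Trans. Inform. Theory* 18 (1972).

[13] C. M. Newman. Disordered Ising systems and random cluster representations. In *Probability and Phase Transition*, Kluwer (1994).

[14] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[15] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980).

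[16] R. H. Swendsen, J.-S. Wang. Replica Monte Carlo simulation of spin-glasses. *Phys. Rev. Lett.* 57 (1986).

[17] J. K. Wolf. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.* 31 (1983).
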